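\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Vol}{\operatorname{Vol}}

\title{A Short Proof of Well-Posedness and Convergence for\\
Regularized Geodesic Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edelstein, Guillen, Solomon and Ben-Chen showed that their convex problem for
regularized geodesic distances has a unique minimizer, which tends uniformly to
the geodesic distance as the regularization weight goes to zero. We give an
elementary proof under the same hypotheses. It consists of evaluating the
objective at three functions: a midpoint, a maximum, and the distance itself.
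It needs no weak convergence, no lower semicontinuity theorem and no extraction
of subsequences. The proof also gives an explicit error bound and covers the
\emph{all-pairs} problem.
\end{abstract}

\section{Introduction}

Geodesic distance functions are singular along the cut locus, so applications
in geometry processing often use a better behaved substitute. Edelstein et
al.~\cite{EGSB} obtain one by maximizing the integral of a function of slope at
most one, with a convex penalty of weight $\alpha$ on its gradient. Their main
theoretical result, Theorems 3.1 and 3.2 of \cite{EGSB}, is that this defines a
unique function $u_\alpha$, and that $u_\alpha$ converges uniformly to the
distance as $\alpha\to0$.

Their proof is by compactness. Existence uses the Arzel\`a--Ascoli theorem, weak
compactness in $L^p$, and the weak lower semicontinuity of convex integrals.
Uniqueness is a separate argument. Convergence uses Arzel\`a--Ascoli again,
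shows that every subsequential limit solves the problem with $\alpha=0$, and
appeals to the known solution of that problem.

We replace these steps by direct estimates. The distance lies above every
admissible function, so comparing with it bounds the $L^1$ error of $u_\alpha$
in one line. Comparing two almost minimizers with their midpoint and their
maximum shows that they are close in $W^{1,1}$, which settles existence and
uniqueness together. In both cases, averaging over a ball turns the $L^1$ bound
into a uniform one.

\subsection{Related Work}
The argument in \cite{EGSB} is the only proof of the general statement that we
know of. Each device used below is classical. Our contribution is to show that
together they suffice for the whole theorem.

\paragraph{Variational Distances.}
The problem with $\alpha=0$ was used for computation by Belyaev and
Fayolle~\cite{BF}. With the Dirichlet regularizer on a Euclidean domain one gets
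elastic-plastic torsion, where uniform convergence to the distance is well
known. G\'en\'erau, Oudet and Velichkov~\cite[Prop.~1.7, Lemma~5.1]{GOV1} prove
it for that regularizer and a point source on a closed manifold, by way of an
equivalent obstacle problem. Comparison with the distance function is also
standard for $p$-torsion functions as $p\to\infty$; see \cite{BDM,Kaw}, and
\cite{BBM} for rates.

\paragraph{Comparison Arguments.}
Using midpoints to show that a minimizing sequence is Cauchy is the textbook
proof of the projection theorem in Hilbert space, and is the idea behind uniform
convexity~\cite{Cla}. Visintin~\cite{Vis} derives strong convergence from strict
convexity for general integrands. Closest to our use is
\cite[Prop.~5.3]{GOV2}, where a midpoint comparison gives finite element error
bounds for the Dirichlet regularizer. Comparison with maxima and truncations
follows Stampacchia; see \cite{KS}.

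\subsection{Contributions}
This paper provides:
\begin{itemize}
\item A proof of existence, uniqueness and uniform convergence, for every
regularizer and source set allowed in the theorems of \cite{EGSB}, that uses no
compactness in a function space.
\item An explicit uniform error bound, where \cite{EGSB} gives a qualitative
limit.
\item The all-pairs theorems of \cite{EGSB}, by the same proof with a different
metric.
\end{itemize}

\section{Background}

\subsection{Lipschitz Functions}
Let $M\subset\R^N$ be a compact, connected, smooth submanifold of dimension
$n\ge1$, possibly with boundary, and let $d$ be its geodesic distance.
(Connectedness is implicit in \cite{EGSB}, where $M$ has finite diameter.)
Integrals and norms are taken with respect to the volume of $M$, and Lipschitz
constants with respect to $d$. We use two standard rules of calculus; see
\cite[Sec.~4.2]{EG} for their Euclidean form.
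\begin{itemize}
\item[(L1)] A continuous function $u$ is $1$-Lipschitz if and only if it has a
weak gradient with $|\nabla u|\le1$ almost everywhere.
\item[(L2)] If $u,v\in W^{1,1}(M)$, then $\max(u,v)\in W^{1,1}(M)$. Its gradient
equals $\nabla v$ a.e.\ on $\{v>u\}$ and $\nabla u$ a.e.\ elsewhere.
\end{itemize}

\subsection{Uniform Bounds by Averaging}
For $r>0$, let $B(x,r)$ be the geodesic ball and set
\[
  b(r)=\inf_{x\in M}\Vol B(x,r).
\]
This number is positive: finitely many balls of radius $r/2$ cover $M$, and every
ball of radius $r$ contains one of them. If $f$ is $2$-Lipschitz, then
$|f(x)|\le 2r+|f(y)|$ for all $y\in B(x,r)$. Averaging over $y$ gives
\begin{equation}\label{eq:avg}
  \|f\|_\infty\le 2r+\frac{\|f\|_1}{b(r)}\qquad\text{for every } r>0.
\end{equation}
In particular, $2$-Lipschitz functions that tend to zero in $L^1$ tend to zero
uniformly.

\section{Regularized Geodesic Distances}\label{sec:main}

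Fix a non-empty closed set $E\subset M$ and write $d_E(x)=d(x,E)$. As in
\cite[Supp.~2]{EGSB}, let $F(\xi,x)$ be a $C^1$ function on $\R^N\times\R^N$ that
is strictly convex in $\xi$ and satisfies
\[
  c_0|\xi|^p\le F(\xi,x)\le C_0|\xi|^p
\]
for some $p>1$ and $c_0,C_0>0$. Put $\En(u)=\int_M F(\nabla u,x)$. For
$\alpha>0$ the problem is
\begin{equation}\label{eq:P}
\boxed{
\begin{array}{rl}
\text{Minimize}_u & J(u):=\alpha\En(u)-\int_M u\\[2pt]
\text{subject to} & u\in W^{1,p}(M),\\
 & |\nabla u|\le1 \text{ a.e.\ in } M\setminus E,\\
 & u\le0 \text{ on } E.
\end{array}}
\end{equation}
Admissible functions are taken to be continuous, so that the last constraint
makes sense when, for instance, $E$ is a point.

The next two statements are Theorems 3.1 and 3.2 of \cite{EGSB}, with the bound
\eqref{eq:error} added.

\begin{theorem}\label{thm:exist}
For every $\alpha>0$, problem \eqref{eq:P} has exactly one minimizer $u_\alpha$.
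\end{theorem}

\begin{theorem}\label{thm:conv}
The minimizers $u_\alpha$ converge uniformly to $d_E$ as $\alpha\to0$. More
precisely, for all $\alpha,r>0$,
\begin{equation}\label{eq:error}
  0\le d_E-u_\alpha\le 2r+\frac{\alpha\,C_0\Vol(M)}{b(r)}\qquad\text{on } M.
\end{equation}
\end{theorem}

\noindent The complete proofs are in Sections \ref{s:red}--\ref{s:conv} of the
supplemental material below.

\subsection{Rate of Convergence}\label{sec:rate}
A finite atlas shows that $b(r)\ge c\,r^n$ for $r\le1$, with $c>0$ depending on
$M$. Choosing $r=\alpha^{1/(n+1)}$ in \eqref{eq:error} therefore bounds the error
by $O(\alpha^{1/(n+1)})$. A small variation of the argument, not needed for the
two theorems, gives $O(\alpha\log(1/\alpha))$.

\begin{proposition}\label{prop:rate}
With $a=\alpha C_0$,
\[
  \|d_E-u_\alpha\|_\infty\le a\Big(3+\log\frac{\Vol(M)}{b(a)}\Big).
\]
\end{proposition}

\noindent The proof is in Section \ref{s:rate}. The order is optimal up to the
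logarithm, since the explicit solution on the circle in \cite[Sec.~3.1]{EGSB}
has error $\alpha/2$ for $\alpha\le\pi$.

\section{Symmetric All-Pairs Formulation}\label{sec:pairs}

To treat all sources at once, Edelstein et al.\ pose the following problem for
continuous functions $U\in W^{1,2}(M\times M)$. Here $\nabla_1$ and $\nabla_2$
are the gradients in the two variables.
\begin{equation}\label{eq:PP}
\boxed{
\begin{array}{rl}
\text{Minimize}_U & \frac{\alpha}{2}\int_{M\times M}
   \big(|\nabla_1U|^2+|\nabla_2U|^2\big)-\int_{M\times M}U\\[2pt]
\text{subject to} & |\nabla_1U|\le1 \text{ and } |\nabla_2U|\le1
   \text{ a.e.\ in } \{x\ne y\},\\
 & U(x,x)\le0 \text{ for all } x\in M.
\end{array}}
\end{equation}
The next statement contains their Theorems 6.1--6.3. It is proved in Section
\ref{s:pairs}.

\begin{theorem}\label{thm:pairs}
For every $\alpha>0$, problem \eqref{eq:PP} has exactly one minimizer
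$U_\alpha$. It satisfies $U_\alpha(x,y)=U_\alpha(y,x)$ and, for all $r>0$,
\[
  0\le d(x,y)-U_\alpha(x,y)\le 4r+\alpha\,\frac{\Vol(M)^2}{b(r)^2}.
\]
In particular, $U_\alpha\to d$ uniformly on $M\times M$ as $\alpha\to0$.
\end{theorem}

\section{Conclusions and Future Work}

The theory rests on three properties of the $1$-Lipschitz functions that vanish
on the source: they are closed under midpoints, they are closed under maxima, and
the distance is the largest of them. The first two give well-posedness and the
third gives convergence. Convexity of $F$ plays no role in the error bounds,
which use only its size on the unit ball. We have not settled here whether the
remaining hypotheses on $F$ always allow the logarithm in Proposition
\ref{prop:rate} to be removed.

\bigskip
\begin{center}\Large\bfseries Supplemental Material\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
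\renewcommand{\theequation}{S\arabic{equation}}

\section{Reduction to Lipschitz functions (Section \ref{sec:main})}\label{s:red}

Let $\B$ be the closed unit ball of $\R^N$. The hypotheses give $F\ge0$ and
$F(0,x)=0$. On $\B\times M$ we have $F\le C_0$, and $F$ is $L$-Lipschitz in $\xi$
for some $L$, because it is $C^1$. Define
\[
  K=\{u:M\to\R \mid u \text{ is $1$-Lipschitz and } u=0 \text{ on } E\}.
\]
By (L1), every $u\in K$ is admissible and has $\nabla u\in\B$ a.e. The set $K$ is
closed under midpoints, maxima and uniform limits. It contains $d_E$, and
\begin{equation}\label{eq:top}
  u\le d_E\qquad\text{for all } u\in K,
\end{equation}
since $u(x)=u(x)-u(z)\le d(x,z)$ for every $z\in E$.

\begin{lemma}\label{lem:red}
The minimizers of \eqref{eq:P} are exactly the minimizers of $J$ over $K$.
\end{lemma}

\begin{proof}
Let $u$ be admissible and put $u^+=\max(u,0)$, which vanishes on $E$. By (L2),
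$\nabla u^+$ equals $\nabla u$ on $\{u>0\}\subset M\setminus E$ and is zero
elsewhere. Hence $u^+\in K$ by (L1), and $\En(u^+)\le\En(u)$. Since $u^+\ge u$,
either $u=u^+\in K$ or $J(u^+)<J(u)$.
\end{proof}

\section{Existence and uniqueness (Section \ref{sec:main})}\label{s:exist}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
By \eqref{eq:top}, $J\ge-\int_M d_E$ on $K$, so we may define
$e(u)=J(u)-\inf_KJ\ge0$ for $u\in K$. Let $u,v\in K$.

\emph{The midpoint.} On $\B\times\B\times M$, the continuous function
\[
  G(\xi,\eta,x)=F(\xi,x)+F(\eta,x)-2F\big(\tfrac{\xi+\eta}{2},x\big)
\]
is non-negative, and positive when $\xi\ne\eta$, by strict convexity. Given
$\varepsilon>0$, the ratio $|\xi-\eta|/G$ is therefore bounded by some
$A_\varepsilon>0$ on the compact set where $|\xi-\eta|\ge\varepsilon$. Thus
$|\xi-\eta|\le\varepsilon+A_\varepsilon G$ on all of $\B\times\B\times M$. Since
\[
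  \alpha\int_M G(\nabla u,\nabla v,x)
  =e(u)+e(v)-2e\big(\tfrac{u+v}{2}\big)\le e(u)+e(v),
\]
we obtain
\begin{equation}\label{eq:mid}
  \|\nabla u-\nabla v\|_1\le\varepsilon\Vol(M)
  +\frac{A_\varepsilon}{\alpha}\big(e(u)+e(v)\big).
\end{equation}

\emph{The maximum.} By (L2), the inequality $J(u)-J(\max(u,v))\le e(u)$ reads
\[
  \int_M(v-u)^+\le e(u)+\alpha\int_{\{v>u\}}\big(F(\nabla v,x)-F(\nabla u,x)\big).
\]
Adding the same inequality with $u$ and $v$ exchanged gives
\begin{equation}\label{eq:max}
  \|u-v\|_1\le e(u)+e(v)+\alpha L\,\|\nabla u-\nabla v\|_1.
\end{equation}

Now take $u_k\in K$ with $e(u_k)\to0$. As $\varepsilon$ is arbitrary,
\eqref{eq:mid} and \eqref{eq:max} show that $(u_k)$ is Cauchy in $W^{1,1}(M)$. By
\eqref{eq:avg} it is also uniformly Cauchy. It therefore converges in both senses
to some $u\in K$, and
\[
  |J(u_k)-J(u)|\le\alpha L\|\nabla u_k-\nabla u\|_1+\|u_k-u\|_1\to0.
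\]
So $e(u)=0$. If also $e(v)=0$, then \eqref{eq:mid} and \eqref{eq:max} give $u=v$.
By Lemma \ref{lem:red}, $u$ is the unique minimizer of \eqref{eq:P}.
\end{proof}

\section{Uniform convergence (Section \ref{sec:main})}\label{s:conv}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Both $u_\alpha$ and $d_E$ lie in $K$, so $d_E-u_\alpha$ is $2$-Lipschitz, and it
is non-negative by \eqref{eq:top}. Hence $J(u_\alpha)\le J(d_E)$ gives
\[
  \|d_E-u_\alpha\|_1=\int_M(d_E-u_\alpha)
  \le\alpha\big(\En(d_E)-\En(u_\alpha)\big)\le\alpha\,C_0\Vol(M).
\]
Inserting this in \eqref{eq:avg} proves \eqref{eq:error}. Let $\alpha\to0$ and
then $r\to0$.
\end{proof}

\section{The product manifold (Section \ref{sec:pairs})}\label{s:pairs}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
Give $M\times M$ the product volume and the metric
\[
  D\big((x,y),(x',y')\big)=d(x,x')+d(y,y').
\]
A continuous function $U$ is $1$-Lipschitz for $D$ if and only if it has a weak
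gradient with $(\nabla_1U,\nabla_2U)\in\B\times\B$ a.e. Indeed, both conditions
say that $U$ is $1$-Lipschitz in each variable separately. For the gradient
condition, this follows by applying (L1) on almost every slice and using
continuity for the remaining slices. The diagonal has measure zero, so this
condition is the gradient constraint in \eqref{eq:PP}. The $D$-distance from
$(x,y)$ to the diagonal is $\min_z\big(d(x,z)+d(y,z)\big)=d(x,y)$.

Inequality \eqref{eq:avg} and Sections \ref{s:red}--\ref{s:conv} now apply word
for word on $(M\times M,D)$, with $E$ the diagonal, $\B\times\B$ in place of
$\B$, and $F(\xi)=\frac12|\xi|^2$, which is at most $1$ on $\B\times\B$. This
gives a unique minimizer. A $D$-ball of radius $2r$ contains a product of two
balls of radius $r$, so its volume is at least $b(r)^2$, and \eqref{eq:error}
gives the stated bound. Finally, exchanging $x$ and $y$ preserves the objective
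and the constraints, so it fixes the unique minimizer.
\end{proof}

\section{The refined rate (Section \ref{sec:rate})}\label{s:rate}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Let $w=d_E-u_\alpha\ge0$ and, for $t\ge0$,
\[
  g(t)=\int_M(w-t)^+=\int_t^\infty\Vol\{w>s\}\,ds.
\]
The function $\max(u_\alpha,d_E-t)=u_\alpha+(w-t)^+$ lies in $K$. Comparing
$u_\alpha$ with it and using (L2),
\[
  g(t)\le\alpha\int_{\{w>t\}}\big(F(\nabla d_E,x)-F(\nabla u_\alpha,x)\big)
  \le a\Vol\{w>t\}.
\]
So the Lipschitz function $g$ satisfies $g(0)\le a\Vol(M)$ and $g\le-ag'$ a.e.,
whence $g(t)\le a\Vol(M)e^{-t/a}$. Applying \eqref{eq:avg} to $(w-t)^+$ with
$r=a$ gives
\[
  \|w\|_\infty\le t+2a+\frac{a\Vol(M)}{b(a)}\,e^{-t/a}.
\]
Choose $t=a\log\big(\Vol(M)/b(a)\big)\ge0$.
\end{proof}

\end{document}
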